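# On the Reliability Function of the Multiple-Access Channel with Feedback Near the Capacity Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable-length codes for the two-user discrete memoryless multiple-access channel (MAC) with noiseless feedback and positive transition probabilities. We bound the slope with which the reliability function vanishes at *regular* points of the capacity boundary. For binary inputs, all but countably many boundary points are regular. Given one supporting plane of Kramer's multi-letter region, both bounds are single-letter optimizations. Their ratio is bounded in terms of the input alphabet sizes, and is at most 2 for binary inputs. They coincide for a class of *aligned* channels, which has nonempty interior. For a symmetric class that includes a noisy binary adder channel, we determine the reliability function itself near every boundary point that cannot be reached by treating interference as noise. The coding scheme stores common information, verifies it at no cost in rate, and delivers it while the transmitters confirm their messages.

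## I. Introduction

The reliability function of a discrete memoryless channel with feedback and variable-length codes is known exactly. Burnashev [1] proved that it equals $C_1(1-R/C)$, where $C$ is the capacity and $C_1$ is the largest divergence between two rows of the channel. Yamamoto and Itoh [2] attained it with a data phase followed by a confirmation phase. Berlin et al. [3] gave a converse with the same two-phase structure.

On a MAC, feedback also lets the transmitters learn each other's messages and then cooperate. Gaarder and Wolf [4] and Cover and Leung [5] used this to enlarge the capacity region, and Kramer [6] described the region by multi-letter directed informations. Heidari, Anastasopoulos and Pradhan [7] asked what becomes of Burnashev's formula. On the ray through a boundary point $R^*$, their bounds read
$$D_l(1-\rho)\le E(\rho R^*)\le D_u(1-\rho).\tag{1}$$
The ratio $D_u/D_l$ is unbounded, even for binary inputs. In [8] the same authors refined the converse and added a hybrid phase, in which one user confirms while the other sends data. Their examples of tightness are modulo-additive and parallel channels, for which feedback does not enlarge the capacity region.

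In this paper we identify the constant that belongs in (1) near the boundary. For an aligned channel with positive transition probabilities and a regular boundary point, we prove that
$$\lim_{\rho\uparrow1}\frac{E(\rho R^*)}{1-\rho}=D^+ .$$
The constant $D^+$ depends on Kramer's region only through the normal at $R^*$ and one further number, the price of common information. Without alignment we obtain the slope within a factor that depends only on the input alphabets. For *uniform* channels we obtain $E$ exactly near the boundary points specified in Theorem 4. These results apply where feedback does enlarge the region.

For a binary adder channel with low noise, both constants in (1) differ from the true slope on an arc of the boundary. At equal rates near the boundary, its exponent exceeds the lower bounds of [7], [8] by a factor of more than 2.6.

In the scheme, the transmitters hold back part of the information they have exchanged. At the end they send it cooperatively. Since both know the codeword, either can signal an error by departing from it, so the same channel uses carry data and confirmation. This works only if their copies of the stored information agree with exponentially high probability. We ensure this by letting the stored information select an interleaver for the remaining data.

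Several ingredients come from earlier work. The last stage of the scheme is that of [7]. The hybrid stage and the three stopping times of the converse extend [7], [8], and the posterior thresholds follow [3]. Cooperative resolution comes from [4], [5]. An alarm that is detectable during capacity-achieving transmission appears in [9], and random permutations are used as in Ahlswede's robustification [10].

Section II gives the definitions. Sections III and IV contain the lower and upper bounds. Section V compares them and gives the exact results, and Section VI concludes.

## II. Problem Formulation and Definitions

The MAC $Q(y|x_1,x_2)$ has finite alphabets, and throughout
$$\zeta\triangleq\min Q(y|x_1,x_2)>0.$$
We assume that $Q$ depends on each of its two inputs. Logarithms are natural. We write $x=(x_1,x_2)$ and $W=(W_1,W_2)$.

**Definition 1.** An $(M_1,M_2,N)$ variable-length code consists of independent uniform messages $W_i\in\{1,\dots,M_i\}$, encoders $X_{i,t}=e_{i,t}(W_i,Y^{t-1})$, a stopping time $T$ of the outputs with $\mathbb E[T]\le N$, and a decoder $\hat W(Y^T)$. Its error probability is $P_e=P(\hat W\ne W)$.

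**Definition 2.** For $R=(R_1,R_2)$ with positive coordinates, $E(R)$ is the supremum of $\liminf-\frac1N\log P_e$ over code sequences with $N\to\infty$ and $\liminf\frac1N\log M_i\ge R_i$.

### A. The Feedback-Capacity Region and the Price of Common Information

A *strategy* of length $L$ consists of independent finite random variables $A_1,A_2$ and inputs $X_{i,t}$ that are functions of $(A_i,Y^{t-1})$. Put
$$I^1=\tfrac1LI(A_1;Y^L|A_2),\qquad I^2=\tfrac1LI(A_2;Y^L|A_1),\qquad I^3=\tfrac1LI(A_1A_2;Y^L).$$
These are Kramer's directed informations, written with code trees. The quantity
$$B\triangleq I^1+I^2-I^3=\tfrac1LI(A_1;A_2|Y^L)$$
measures what the users have told each other but not the receiver.

Let $\mathcal K$ be the closure of the set of $r\in\mathbb R^3$ with $r\le(I^1,I^2,I^3)$ for some strategy. It is convex, because strategies can be concatenated. For $\lambda\in\mathbb R_+^3$ let $C_\lambda=\sup\sum_i\lambda_iI^i$. With $R_3\triangleq R_1+R_2$, the feedback-capacity region is [6]
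$$\mathcal C=\{R\ge0:(R_1,R_2,R_3)\in\mathcal K\}.$$

A *boundary point* is a point $R^*\in\mathcal C$ with positive coordinates such that $\rho R^*\notin\mathcal C$ for $\rho>1$. A *normal* at $R^*$ is a vector $\mu\in\mathbb R_+^2$ with $\mu\cdot R^*=\max_{R\in\mathcal C}\mu\cdot R=1$. Its *price of common information* is
$$s\triangleq\sup_{\text{strategies with }B>0}\frac{(\mu_1I^1+\mu_2I^2-1)^+}{B},$$
with $s=0$ if there is no such strategy.

Let $\mathcal T$ be the set of pairs with $R_i\le I(X_i;Y)$, $i=1,2$, for some independent $X_1,X_2$. These are the rates reached by treating interference as noise, without time sharing.

**Definition 3.** A boundary point is *regular* if its normal is unique and either $R^*\notin\mathcal T$ or $s=0$.

**Lemma 1.**

(a) The vector $\lambda=(\mu_1-s,\mu_2-s,s)$ is nonnegative, $C_\lambda=1$, and $\sum_i\lambda_iR_i=\mu\cdot R$.

(b) All but countably many boundary points outside the no-feedback capacity region are regular. For binary inputs, all but countably many boundary points are regular.

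*Proof.* (a) For every strategy, $(I^1-B,I^2)$ and $(I^1,I^2-B)$ lie in $\mathcal C$. Hence $\mu_1I^1+\mu_2I^2-1\le B\min_i\mu_i$. This gives $s\le\min_i\mu_i$ and, with the definition of $s$,
$$\textstyle\sum_i\lambda_iI^i=\mu_1I^1+\mu_2I^2-sB\le1.$$
The last identity is immediate, and at $R^*$ it gives $C_\lambda\ge1$.

(b) A planar convex set has at most countably many corners, and $\mathcal T$ lies in the no-feedback region. This proves the first claim.

Now let the inputs be binary and let $R^*\in\mathcal T$. The corresponding product distribution has full support, since $R_i^*>0$. Put $\eta=\frac12I(X_1;X_2|Y)$. Then $R^*+(\eta,\eta)\in\mathcal C$, so $\eta=0$. Thus $Q(y|x)$ has the form $f(x_1,y)g(x_2,y)$. Under every strategy $A_1$ and $A_2$ are then independent given $Y^L$, so $s=0$. ∎

### B. Notational Conventions

Write $D(x\|z)=D(Q(\cdot|x)\|Q(\cdot|z))$, and define
$$D_1(x\|z)=D(x\|z_1,x_2),\qquad D_2(x\|z)=D(x\|x_1,z_2),\qquad D_3(x\|z)=D(x\|z).$$
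Let $d_i(x)=\max_zD_i(x\|z)$. The constants in (1) are
$$D_l=\max_{P_{XZ}}\min_i\mathbb E[D_i(X\|Z)],\qquad D_u=\max_xd_3(x).$$
The capacity under full cooperation is $C_{\rm co}=\max_{P_X}I(X;Y)$.

## III. A Lower Bound for the Reliability Function

Transmission proceeds in *attempts* of about $n$ channel uses, repeated until the receiver accepts. Each user starts an attempt in the state *accepting*. A user who fails one of the tests below is *rejecting* for the rest of the attempt. All random choices are independent and known to all terminals; Appendix B removes this randomness. Fix a small $\eta>0$.

**Stage 1 (data).** There are $m$ blocks. Block $j$ has about $na_j$ channel uses. It carries sub-messages $W_{ij}$ with $\lceil e^{nr_{ij}}\rceil$ values and produces a *key* with $\lceil e^{nk_j}\rceil$ values. We require
$$(r_{1j},\,r_{2j},\,r_{1j}+r_{2j}-k_j)\in a_j\mathcal K.\tag{2}$$
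A block with $a_j=0$ is omitted and has $r_{ij}=k_j=0$.

Take a strategy, of length $L$, for which the left side of (2) is strictly below $a_j(I^1,I^2,I^3)$. Appendix B reduces to this case. Let $p_i$ be its time-averaged distribution of $X_i$. The block runs $J^2$ copies of the strategy, where $J=\lfloor\sqrt{na_j/L}\rfloor$. Each value of $W_{ij}$ is assigned $J^2$ independent samples of $A_i$.

After the block, user $i$ decodes the other sub-message by joint typicality. It applies a uniformly random hash to the pair and obtains its key $V_j^{(i)}$. Let $\psi_j(y,v)$ be the unique pair with hash $v$ that is jointly typical with the outputs $y$ of the copies, or a default if there is no unique such pair.

The copies are interleaved as follows. Split them into $J$ groups of size $J$. In *frame* $b=1,\dots,J+L-1$, group $g$ performs its step $b-g+1$, provided this number is between $1$ and $L$. Frames $L,\dots,J$ have $JL$ slots each and are called *full*. The other frames have $o(n)$ slots in total. For every frame and every value of $(v_1,\dots,v_{j-1})$, draw an independent uniform assignment of the active copies to the slots. User $i$ uses the assignments indexed by its own *key history* $(V_1^{(i)},\dots,V_{j-1}^{(i)})$.

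A rejecting user $i$ ignores this code. It sends an i.i.d. uniform *alarm sequence* $U_i$ and sets its new key to a default. An accepting user applies three tests at the end of the block. For user 2 they are the following, and those of user 1 are symmetric.

- **T1.** In every full frame, the type of its inputs vanishes outside the support of $p_2$ and is within $J^{-1/3}$ of $p_2$ in every coordinate.
- **T2.** With its own interleaver and its own new key, $\psi_j$ returns its sub-message correctly.
- **T3.** $\sum_t[Q(Y_t|U_{1,t},X_{2,t})-\bar Q(Y_t|X_{2,t})]\le n^{2/3}$, where $\bar Q(y|x_2)$ is the uniform average of $Q(y|x_1,x_2)$ over $x_1$.

**Stages 2 and 3 (hybrid and cooperative delivery).** The keys are sent in the reverse order $j=m,\dots,1$. Delivery block $j$ has length $nu_j$ and an input distribution $P_j$.

In a *cooperative* block, $k_j\le u_jI(X;Y)$, and each key value has an i.i.d. codeword $x(v)$ of input pairs. User $i$ looks up $x(V_j^{(i)})$. If accepting, it sends its own coordinate. If rejecting, it sends at time $t$ a letter attaining $d_i(x_t)$. Put $g_{ij}=u_j\mathbb E[d_i(X)]$.

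The first nonempty delivery block may instead be *hybrid*. It then also carries a further sub-message $F$ of user 2, of rate $r_F$, with
$$k_j\le u_jI(X_1;Y),\qquad r_F\le u_jI(X_2;Y|X_1).$$
It uses a superposition code $x_1(v),x_2(v,F)$. A rejecting user 1 sends $\phi(x_{1,t})$ for a fixed map $\phi:\mathcal X_1\to\mathcal X_1$, and a rejecting user 2 sends anything. Put $g_{1j}=u_j\mathbb E[D(X\|\phi(X_1),X_2)]$ and $g_{2j}=0$.

After each delivery block the receiver estimates its contents, and an accepting user applies two tests.

- **T4.** The receiver's estimate agrees with the user's own key, and with $F$ in the case of user 2.
- **T5.** If the other user $i$ has $g_{ij}>0$, the log-likelihood ratio of the codeword against its modification by a rejecting user $i$ is at least $n(g_{ij}-\eta)$.

**Stage 4 (confirmation).** Fix sequences $(x_t,z_t)$ of length $nt_f$ whose joint type tends to a distribution $P_f$. User $i$ sends $x_{i,t}$ if accepting and $z_{i,t}$ if rejecting. Put $f_i=t_f\mathbb E_{P_f}[D_i(X\|Z)]$.

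**Decoding.** The receiver computes the log-likelihood ratios of $x$ against $(z_1,x_2)$, $(x_1,z_2)$ and $z$. It accepts if they are at least $n(f_1-\eta)$, $n(f_2-\eta)$ and $n(f_3-\eta)$, respectively. It then uses its key estimates to de-interleave the data blocks and to apply the maps $\psi_j$.

The next lemma says that a data block tests the earlier keys even when it runs at capacity. Its constants do not depend on the strategy or on $L$.

**Lemma 2 (Verification).** Let $R^*\notin\mathcal T$ have positive coordinates. There are $\gamma,c>0$, depending only on $Q$ and $R^*$, with the following property. Call block $j$ *verifying* if $r_{ij}>a_j(R_i^*-\gamma)$ for $i=1,2$ and $k_j<a_j\gamma$. In such a block, for large $n$ and conditionally on the past:

(a) if both users accept but their key histories differ, then both still accept at its end with probability at most $e^{-nca_j}$;

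(b) if exactly one user rejects, then the other still accepts at its end with probability at most $e^{-nca_j}$.

*Proof.* See Appendix A. ∎

Let $\omega_j$ be $c$ times the total length of the verifying blocks after block $j$, leaving out a longest one. If Lemma 2 is not invoked, put $\omega_j=0$.

**Proposition 1.** Suppose $\sum_j(a_j+u_j)+t_f=1$, $R_1=\sum_jr_{1j}$ and $R_2=r_F+\sum_jr_{2j}$. Then
$$E(R)\ge\min\Big\{f_3,\ \ f_2+\sum_lg_{2l},\ \ \min_{i=1,2}\ \min_{j:\,a_j>0}\Big(f_i+\omega_j+\sum_{l<j}g_{il}\Big)\Big\}.$$

*Proof.* See Appendix B. ∎

Near the boundary, only a summary of Stages 2–4 matters. Fix a normal $\mu$ and its price $s$.

**Definition 4.** A *plan* consists of lengths $t_h,t_c,t_f\ge0$, distributions $P_h,P_c$ of $X$, a distribution $P_f$ of $(X,Z)$, and a map $\phi$. Below, subscripts indicate the distribution used. The *cost* of the plan is
$$t_h\big[1-sI_h(X_1;Y)-\mu_2I_h(X_2;Y|X_1)\big]+t_c\big[1-sI_c(X;Y)\big]+t_f.\tag{3}$$
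Its *gain* $G^-$ is the smallest of the three numbers
$$\begin{aligned}&t_h\mathbb E_h[D(X\|\phi(X_1),X_2)]+t_c\mathbb E_c[d_1(X)]+t_f\mathbb E_f[D_1(X\|Z)],\\&t_c\mathbb E_c[d_2(X)]+t_f\mathbb E_f[D_2(X\|Z)],\\&t_f\mathbb E_f[D_3(X\|Z)].\end{aligned}\tag{4}$$
Mirror images, with the users exchanged, are also plans. Let $D^-$ be the supremum of $G^-$ over plans of cost at most 1.

**Theorem 1 (Lower bound).** At every regular boundary point,
$$\liminf_{\rho\uparrow1}\frac{E(\rho R^*)}{1-\rho}\ge D^-.$$

*Proof.* See Appendix C. ∎

## IV. An Upper Bound for the Reliability Function

Define $G^+$ by replacing every divergence in the $i$th line of (4) with $d_i(X)$. Let $D^+$ be the supremum of $G^+$ over plans of cost at most 1.

**Theorem 2 (Upper bound).** For every normal $\mu$ and every $R\in\mathcal C$ with positive coordinates,
$$E(R)\le\min\{D^+,D_u\}\,(1-\mu\cdot R).$$

### A. Proof of the Upper Bound

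Consider codes with $\log M_i\ge NR_i-o(N)$ and $P_e\le e^{-Ne}$, where $e>0$. By Fano's inequality, $\log M_1M_2=O(N)$. We use repeatedly that a nonnegative integer variable with mean at most $N$ has entropy $O(\log N)$.

Let $\pi_t$ be the posterior of $W$ given $Y^t$, and define
$$\begin{aligned}\tau_3&=T\wedge\inf\{t:\max_w\pi_t(w)\ge1-1/N\},\\ \tau_1&=\tau_3\wedge\inf\{t:\max_{w_1}\pi_t(w_1|W_2)\ge1-1/N\}.\end{aligned}$$
Define $\tau_2$ symmetrically. Stopping times now refer to the filtration generated by $(W,Y^t)$. For a stopping time $\sigma\le T$, put
$$\mathcal I_1(\sigma)=I(W_1;Y^\sigma|W_2),\qquad\mathcal I_2(\sigma)=I(W_2;Y^\sigma|W_1),\qquad\mathcal I_3(\sigma)=I(W;Y^\sigma).$$

From $(W_2,Y^{\tau_1})$ one can estimate $W_1$ with error probability at most $2/N+P_e$, by using the estimate belonging to whichever rule stopped the process. The cases $i=2,3$ are similar. Fano's inequality and $H(\tau_i)=O(\log N)$ give
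$$\mathcal I_i(\sigma)\ge NR_i-o(N)\qquad\text{whenever }\tau_i\le\sigma\le T.\tag{5}$$

**Lemma 3.** With probability $1-o(1)$,
$$\sum_{\tau_i<t\le T}d_i(X_t)\ge Ne-o(N),\qquad i=1,2,3.$$

*Proof.* Let $\Lambda_t^1,\Lambda_t^2,\Lambda_t^3$ be the log-odds of $\pi_t(W_1|W_2)$, $\pi_t(W_2|W_1)$ and $\pi_t(W)$. By Bayes' rule,
$$\Lambda_t^1-\Lambda_{t-1}^1=\log\frac{Q(Y_t|X_t)}{q_t(Y_t)},$$
where $q_t$ is a mixture of the rows $Q(\cdot|z_1,X_{2,t})$ with weights determined by $(W,Y^{t-1})$. This increment has absolute value at most $\log(1/\zeta)$. By convexity of divergence, its conditional mean is at most $d_1(X_t)$. The same statements hold for $i=2,3$.

By the definition of $\tau_i$, we have $\Lambda_{\tau_i}^i\le\log(N/\zeta)$. At time $T$,
$$\mathbb E[1-\pi_T(W)]=\mathbb E\Big[1-\sum_w\pi_T(w)^2\Big]\le2P_e.$$
So $1-\pi_T(W)\le NP_e$ with probability at least $1-2/N$. In that case $\Lambda_T^i\ge\Lambda_T^3\ge Ne-o(N)$. The martingale part of $\Lambda_T^i-\Lambda_{\tau_i}^i$ has second moment $O(\mathbb E[T])=O(N)$, and Chebyshev's inequality completes the proof. ∎

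The receiver cannot observe $\tau_1$ or $\tau_2$. Nevertheless, Kramer's bound applies up to these times.

**Lemma 4.** Let $\sigma\le T$, and suppose that $\{\sigma\le t\}$ is determined by $Y^t$, $1\{\tau_1\le t\}$ and $1\{\tau_2\le t\}$. Then for every $\lambda\in\mathbb R_+^3$,
$$\sum_i\lambda_i\mathcal I_i(\sigma)\le C_\lambda\mathbb E[\sigma]+o(N).$$

*Proof.* See Appendix D. ∎

For stopping times $\sigma\le\tau\le T$, define the *length* $a$ and the *distribution* $P$ of the interval $(\sigma,\tau]$ by
$$NaP(x)=\mathbb E\,\#\{t\in(\sigma,\tau]:X_t=x\}.$$

**Lemma 5.** We have
$$\begin{aligned}\mathcal I_3(\tau)&\le\mathcal I_3(\sigma)+NaI_P(X;Y)+o(N),\\ \mathcal I_2(\tau)&\le\mathcal I_2(\sigma)+NaI_P(X_2;Y|X_1)+o(N),\end{aligned}$$
and symmetrically for $\mathcal I_1$.

*Proof.* Let $Y'=Y_{\sigma+1}^\tau$. Given $(W,Y^\sigma)$, its probability is $\prod_tQ(Y_t|X_t)$. Hence $H(Y'|W,Y^\sigma)=NaH_P(Y|X)$. Describe the length of $Y'$, and then code its letters with the output distribution induced by $P$. This gives
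$$H(Y'|Y^\sigma)\le O(\log N)+NaH_P(Y).$$
When $W_1$ is given, $X_{1,t}$ is known from the past, so $H_P(Y|X_1)$ may replace $H_P(Y)$. The chain rule gives both claims. ∎

*Proof of Theorem 2.* Take $\lambda$ from Lemma 1. By (5) and Lemma 4, $N\mu\cdot R\le\mathbb E[\tau_3]+o(N)$. By Lemma 3, $Ne\le D_u\mathbb E[T-\tau_3]+o(N)$. Hence $e\le D_u(1-\mu\cdot R)$.

Now suppose $D^+<\infty$. Then every plan satisfies
$$\text{cost}\ge0\qquad\text{and}\qquad G^+\le D^+\cdot\text{cost}.\tag{6}$$
For positive cost this follows by scaling. If the cost is $-b\le0$, lengthen the last stage by $b+\epsilon$ using uniformly distributed input pairs. The new cost is $\epsilon$, and the gain increases by at least a fixed positive multiple of $b$. Letting $\epsilon\to0$ forces $b=G^+=0$.

Let $\underline\tau=\tau_1\wedge\tau_2$, $\bar\tau=\tau_1\vee\tau_2$ and $\mathcal A=\{\tau_1\le\tau_2\}$. Count the intervals
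$$(\underline\tau,\bar\tau],\qquad(\bar\tau,\tau_3],\qquad(\tau_3,T]$$
only on $\mathcal A$. Their lengths and distributions form the three stages of a plan $\mathcal P_1$; the choices of $\phi$ and $Z$ do not affect $G^+$. Counting only on $\mathcal A^c$ gives a mirror plan $\mathcal P_2$. Lemma 3 holds with high probability, so it may be integrated over each event separately:
$$G^+(\mathcal P_1)\ge P(\mathcal A)e-o(1),\qquad G^+(\mathcal P_2)\ge P(\mathcal A^c)e-o(1).\tag{7}$$

Let $\tau'$ equal $\tau_3$ on $\mathcal A$ and $\bar\tau$ elsewhere. The chain of stopping times
$$\underline\tau\le\tau_2\le\bar\tau\le\tau'\le\tau_3$$
cuts out the hybrid stages of $\mathcal P_1$ and $\mathcal P_2$, followed by their cooperative stages.

Start from (5), which gives $N\mu\cdot R\le\sum_i\lambda_i\mathcal I_i(\tau_i)+o(N)$. Apply Lemma 5 to $\mathcal I_3$ along the chain, and to $\mathcal I_i$ on $(\underline\tau,\tau_i]$ for $i=1,2$. Then apply Lemma 4 at $\underline\tau$. Since
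$$\lambda_2I(X_2;Y|X_1)+\lambda_3I(X;Y)=sI(X_1;Y)+\mu_2I(X_2;Y|X_1),$$
the result is
$$\mu\cdot R\le\frac{\mathbb E[\underline\tau]}N+\sum_{k=1,2}\big(\text{total length}(\mathcal P_k)-\text{cost}(\mathcal P_k)\big)+o(1).$$
The first term and the two total lengths add up to $\mathbb E[T]/N\le1$. So the two costs add up to at most $1-\mu\cdot R+o(1)$. With (6) and (7), this gives $e\le D^+(1-\mu\cdot R)$. ∎

## V. The Shape of the Reliability Function

We now compare the two bounds.

**Definition 5.** A MAC is *aligned* if there is a map $\phi(x)=(\phi_1(x_1),\phi_2(x_2))$ such that:

1. $D_i(x\|\phi(x))=d_i(x)$ for all $x$ and $i=1,2$;
2. for every $x$ there is an $x'$ with $D_i(x'\|\phi(x'))\ge d_i(x)$ for $i=1,2,3$.

**Theorem 3.** At every regular boundary point,
$$D_l\le D^-\le\liminf_{\rho\uparrow1}\frac{E(\rho R^*)}{1-\rho}\le\limsup_{\rho\uparrow1}\frac{E(\rho R^*)}{1-\rho}\le D^+\le D_u.$$
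Moreover, $D^+\le\chi D^-$, where $\chi=\max\{2,|\mathcal X_1|-1,|\mathcal X_2|-1\}$. If the MAC is aligned, then $D^-=D^+$.

*Proof.* Take any plan. Choosing each $\phi(x_1)$ uniformly among the other letters shows that some $\phi$ retains a fraction $1/(|\mathcal X_1|-1)$ of $\mathbb E_h[d_1(X)]$. In the last stage, let $Z$ attain both $d_1(X)$ and $d_2(X)$ with probability $1/2$, and attain $d_3(X)$ otherwise. The cost is unchanged, and $G^-\ge G^+/\chi$.

For an aligned MAC, use instead the map of Definition 5, and replace $(X,Z)$ by $(X',\phi(X'))$. The new $G^-$ is at least the old $G^+$.

Theorems 1 and 2 give the inner inequalities and $D^-\le D_u$. Thus $D^+$ is finite, and by (6) both brackets in (3) are nonnegative. Hence $G^+\le D_ut_f\le D_u\cdot\text{cost}$. Finally, $t_h=t_c=0$ gives $D^-\ge D_l$. ∎

**Corollary 1.** For an aligned MAC and a regular boundary point, $E(\rho R^*)$ is affine in $\rho\in(0,1)$ if and only if $D^+=D_l$.

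*Proof.* Proposition 1 with one block and no key gives the bound $E(\rho R^*)\ge D_l(1-\rho)$ of [7]. If $D^+=D_l$, Theorem 2 matches it.

Conversely, Lemma 3 gives $E\le\max_P\min_i\mathbb E_P[d_i(X)]$, which is at most $D_l$ by alignment. So $E(\rho R^*)$ tends to $D_l$ as $\rho\to0$ and to $0$ as $\rho\to1$. If it is affine, it equals $D_l(1-\rho)$, and Theorem 3 gives $D^+=D_l$. ∎

**Example 1.** For binary inputs, the first condition of Definition 5 always holds, with $\phi$ flipping both bits. The MAC is therefore aligned if, from every input pair, flipping both bits gives the largest divergence.

Next, let $Y=b_1X_1+b_2X_2+\Xi$ in a finite abelian group, with binary inputs and symmetric noise of full support. Here $d_1$ and $d_2$ are constant. So the MAC is aligned whenever some double flip attains $D_u$.

Finally, take two parallel channels in which every input letter has a unique farthest letter. All maxima defining $d_i(x)$ are then strict and attained at $\phi(x)$. Hence every sufficiently close MAC is aligned.

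### A. Channels for Which the Exponent Is Exact

Call a MAC *uniform* if $d_1(x)=d_2(x)=d$ for all $x$, and some pair $(x,z)$ has $D_1=D_2=d$ and $D_3=D_u$. Then $D_l=d$. Put $\delta=1/d-1/D_u$, and define
$$E^*(R)=\inf_\lambda D_\lambda\Big(1-\frac{\sum_i\lambda_iR_i}{C_\lambda}\Big),\qquad\frac1{D_\lambda}=\frac1d-\delta\,\frac{\lambda_3C_{\rm co}}{C_\lambda}.$$
The infimum is over the nonzero $\lambda\ge0$ for which the last expression is positive. Since $C_\lambda$ is the support function of $\mathcal K$, for $R\in\mathcal C$ and $0\le e<d$ we have
$$e\le E^*(R)\iff(R_1,R_2,R_3-e\delta C_{\rm co})\in(1-e/d)\,\mathcal K.\tag{8}$$

**Theorem 4.** For a uniform MAC, $E(R)\le E^*(R)$ for all $R\in\mathcal C$ with positive coordinates. Every boundary point outside $\mathcal T$, regular or not, has a neighborhood in $\mathcal C$ on which $E(R)=E^*(R)$.

*Proof.* See Appendix E. ∎

At a regular point of a uniform MAC, the slope has a closed form. Put $\kappa=1-sC_{\rm co}$, which lies in $[0,1]$ by (6). Every plan costs at least $\kappa(t_c+t_f)+(1-\kappa)t_f$. Unit gain requires $t_c+t_f\ge1/d$ and $t_f\ge1/D_u$. Equality is attainable with $t_h=0$, so
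$$\frac1{D^-}=\frac1{D^+}=\frac\kappa d+\frac{1-\kappa}{D_u}.\tag{9}$$

**Example 2.** Let $Y=X_1+X_2+\Xi\pmod5$ with binary inputs. The noise takes each of $\pm1$ with probability $\epsilon$, each of $\pm2$ with probability $\epsilon^4$, and is $0$ otherwise. For small $\epsilon$ the MAC is uniform, with $d\sim\log(1/\epsilon)$ and $D_u\sim4d$. Since
$$Q(1|0,0)\,Q(1|1,1)\ne Q(1|0,1)\,Q(1|1,0),$$
the proof of Lemma 1 shows that no boundary point lies in $\mathcal T$. Theorem 4 therefore applies at every boundary point.

Independent uniform inputs give $I^1=I^2=C_0$ and $B=B_0$. As $\epsilon\to0$, we have $C_0\to\log2$, $B_0\to\frac12\log2$ and $C_{\rm co}\to\log3$.

*Both constants in (1) are loose.* Take a regular point with $R_1^*,R_2^*<C_0$ and $R_3^*<C_{\rm co}$. Uniform inputs show that $s>0$, so $\kappa<1$. Suppose $\kappa=0$. Evaluate the hybrid bracket in (3), and its mirror image, at a full-support distribution attaining $C_{\rm co}$. Their nonnegativity forces $\mu_1=\mu_2=s$, and hence $R_3^*=C_{\rm co}$, a contradiction. By (9), the slope lies strictly between $D_l$ and $D_u$.

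Such points fill an arc, up to countably many exceptions. Indeed, the cut-set bound places $\mathcal C$ in the pentagon $R_1,R_2\le C_0$, $R_3\le C_{\rm co}$. Its corner $(C_0,C_{\rm co}-C_0)$ would need one input distribution attaining both maxima. In the noiseless limit these require $P(X_1+X_2=1)=1/2$ and $1/3$, respectively. By compactness, the corner lies outside $\mathcal C$ for small $\epsilon$.

*Size of the improvement.* Let $R^*$ be the equal-rate boundary point. In (8), use uniform inputs for time $e\delta C_{\rm co}/B_0$, and use $R^*$ for the rest of the time $1-e/d$. Since $R_3^*\le C_{\rm co}$, this gives, for $\rho$ near 1,
$$E(\rho R^*)\ge(1-\rho)\Big(\frac1d-\delta\,\frac{2C_0-C_{\rm co}}{B_0}\Big)^{-1}.$$
For small $\epsilon$ this exceeds $2.6\,d(1-\rho)$. The three-phase bound of [8, Theorem 4] is at most $d$ times the length of its last phase. That length is at most $1-\rho$, because the first two phases deliver both messages.

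## VI. Conclusion

For aligned MACs with positive transition probabilities, we determined the slope of the reliability function at every regular boundary point. For uniform MACs we determined the function itself near boundary points outside $\mathcal T$. Confirmation can overlap with the cooperative delivery of stored information, and the price $s$ measures what this overlap saves.

Like the capacity region, $\mu$ and $s$ are multi-letter quantities. For general non-aligned channels we obtained the slope only within the factor $\chi$. Closing this gap remains open, as does the general problem at corners and at rates far from the boundary.

## Appendix A: Proof of Lemma 2

Drop the block index. By compactness,
$$\Delta\triangleq\min_{p_1,p_2}\ \max_{i=1,2}\,[R_i^*-I(X_i;Y)]>0,$$
where the inputs are independent. Let $\gamma=\min\{\Delta/4,R_1^*/2,R_2^*/2\}$.

(a) By symmetry, assume that $R_1^*\ge I(X_1;Y)+\Delta$ under the product of the strategy's distributions $p_1,p_2$. Let $\tilde Q(y|x_1)=\sum_{x_2}p_2(x_2)Q(y|x)$, and let $q$ be its output distribution under $p_1$.

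Condition on the codebooks, the hash and the interleaver of user 1. The inputs of user 1 are then causal functions of its sub-message $w$ and the outputs. The interleaver of user 2 is independent of all these, because the key histories differ.

Given everything before a full frame, the input vector of user 2 in that frame is uniform on a type class. If the type passes T1, its divergence from $p_2$ is $o(1)$. Each vector in the class then has probability at most $e^{o(JL)}$ times its i.i.d. probability under $p_2$. In the $o(n)$ remaining slots, use $Q\le\tilde Q/\zeta$. Multiplying over frames gives
$$P(Y=y,\ \text{user 2 passes T1}\mid w)\le e^{o(n)}\prod_t\tilde Q(y_t|x_{1,t}).$$

It therefore suffices to bound the probability that user 1 passes T1 and T2 on the point-to-point channel $\tilde Q$. Let
$$\imath=\sum_t\log\frac{\tilde Q(Y_t|X_{1,t})}{q(Y_t)},\qquad\theta=na\big(I(X_1;Y)+\Delta/4\big).$$
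If T2 holds, the sub-message lies in a list determined by the outputs, with one entry for each key value. Hence
$$P(\text{T2},\ \imath\le\theta)\le\lceil e^{nk}\rceil e^{\theta-nr_1}\le2e^{-na\Delta/4}.$$
If T1 holds, the conditional means of the terms of $\imath$ add up to $naI(X_1;Y)+o(n)$. The terms are bounded by $\log(1/\zeta)$. Azuma's inequality gives $P(\text{T1},\ \imath>\theta)\le e^{-nac'}$, where $c'>0$ depends only on $\Delta$ and $\zeta$.

(b) Suppose that user 1 rejects. Given the past and $X_{2,t}=x_2$, the $t$th term of T3 has mean
$$\nu(x_2)=\sum_y\operatorname{Var}\big[Q(y|U_{1,t},x_2)\big].$$
If $\nu(x_2)=0$, the output does not depend on $x_1$ when $x_2$ is sent. Therefore
$$R_1^*/2\le I^1\le\frac1L\sum_tI(X_{1,t};Y_t|X_{2,t})\le p_2\{\nu>0\}\log|\mathcal X_1|.$$
Thus $\mathbb E_{p_2}[\nu]\ge\beta$ for some $\beta>0$ depending only on $Q$ and $R^*$. If user 2 passes T1, the conditional means add up to at least $na\beta-o(n)$. By Azuma's inequality, it passes both T1 and T3 with probability at most $e^{-na\beta^2/32}$.

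Take $c$ smaller than all these exponents and their mirror images. ∎

## Appendix B: Proof of Proposition 1

Lengthen every data and delivery block by the factor $1+\eta$. The set $\mathcal K$ is convex and contains a positive vector. So each data block now has a strategy satisfying (2) strictly, and all positive delivery rates satisfy their constraints strictly. For small $\eta$, verifying blocks remain verifying. We let $n\to\infty$ and then $\eta\to0$.

*Retransmission.* Suppose both users accept and have equal key histories. A data block is then $J^2$ independent uses of the memoryless channel $(A_1,A_2)\mapsto Y^L$. The usual joint-typicality bound shows that, with probability tending to one, each user decodes the other's sub-message and $\psi_j$ returns the correct pair. The hash accounts for the term $-k_j$ in (2).

Test T1 passes with probability tending to one by Hoeffding's inequality, since the slots of a frame belong to independent copies. So does T3, by Chebyshev's inequality, since the alarm sequences are independent of the transmission. Test T4 passes by the standard channel and superposition coding arguments. Test T5 and the receiver's test pass by the law of large numbers. The retransmission probability thus tends to zero.

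*Undetected error.* By Markov's inequality, a log-likelihood ratio exceeds $\theta$ under its alternative with probability at most $e^{-\theta}$.

Let $\mathcal S$ be the set of users who reject at the start of Stage 4. A user outside $\mathcal S$ has the same keys as the receiver by T4, so its message is decoded correctly by T2 and T4. Hence $\mathcal S=\emptyset$ causes no error. Given $\mathcal S=\{1,2\}$, the receiver accepts with probability at most $e^{-n(f_3-\eta)}$. Given $\mathcal S=\{i\}$, it accepts with probability at most $e^{-n(f_i-\eta)}$.

It remains to bound $P(\mathcal S=\{i\},\hat W\ne W)$. On this event the other user accepts throughout. Let $j$ be the first data block at whose end user $i$ rejects or the keys differ.

Suppose $j$ exists. In every later verifying block, one of the two events of Lemma 2 occurs, except possibly in the block in which user $i$ starts rejecting. After a union bound over that block, this contributes a factor $(m+1)e^{-n\omega_j}$.

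By the end of delivery block $j$, user $i$ is rejecting. Indeed, if its $j$th key differs from the other user's, then it differs from the receiver's estimate. The keys with indices $l<j$ agree. So in each remaining delivery block, user $i$ sends exactly the alternative tested in T5. The other user passes all these tests with conditional probability at most $\exp\{-n\sum_{l<j}(g_{il}-\eta)\}$.

Suppose $j$ does not exist. Then all keys agree and are delivered correctly, and both users passed every test T2. An error is possible only if $i=2$ and $F$ is decoded incorrectly. User 2 then rejects from the end of the hybrid block, and user 1 passes T5 in all cooperative blocks with probability at most $\exp\{-n\sum_l(g_{2l}-\eta)\}$.

Summing over these finitely many cases gives the claimed exponent for one attempt.

*Removing the randomness.* Use fresh randomness in each attempt, including a uniform cyclic shift of each message. The outcomes of the attempts are then i.i.d. So $\mathbb E[T]\le(1+\eta+o(1))n$, and $P_e$ is $1+o(1)$ times the error probability of one attempt. Since $1/(1+\eta)+\eta/2<1$, Markov's inequality yields one realization of the randomness whose expected length and error probability are at most $1+\eta$ and $2/\eta$ times their averages. ∎

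## Appendix C: Proof of Theorem 1

Take a plan of cost at most 1, without loss of generality not a mirror plan, and fix $b>1$.

If $s>0$, put $K_1=t_cI_c(X;Y)$ and $K_2=t_hI_h(X_1;Y)$. Choose a strategy with $B>0$ for which $s'=(\mu_1I^1+\mu_2I^2-1)/B$ is close to $s$, and let $\alpha=(K_1+K_2)/B$. If $s=0$, put $K_1=K_2=\alpha=s'=0$. Define
$$\theta=\alpha+t_h+t_c+t_f,\qquad w=\alpha(I^1,I^2)+\big(0,\ t_hI_h(X_2;Y|X_1)\big).$$
For $s'$ close enough to $s$,
$$\theta-\mu\cdot w=\text{cost}+(s-s')(K_1+K_2)<b.$$

For small $\epsilon>0$ let
$$R'=R^*+\frac{\epsilon}{1-\epsilon\theta}\big[(\theta-b)R^*-w\big].$$
The vector in brackets has negative inner product with $\mu$. Since $\mu$ is the only normal at $R^*$, we have $R'\in\mathcal C$ for all small $\epsilon$.

Apply Proposition 1 with $m=4$ and the following choices.

- For $j=1,2$, data block $j$ has $k_j=\epsilon K_j$, $a_j=k_j/B$ and $r_{ij}=a_jI^i$. It is omitted if $K_j=0$.
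- Data blocks 3 and 4 have no keys. Each has length $(1-\epsilon\theta)/2$ and runs at the rate pair $R'$.
- Delivery block 2 is hybrid, with length $\epsilon t_h$, distribution $P_h$ and $r_F=\epsilon t_hI_h(X_2;Y|X_1)$.
- Delivery block 1 is cooperative, with length $\epsilon t_c$ and distribution $P_c$.
- Stage 4 has length $\epsilon t_f$ and distribution $P_f$.

The total length is 1, and the total rate is $(1-\epsilon\theta)R'+\epsilon w=(1-\epsilon b)R^*$.

If block 1 or 2 is present, then $s>0$, so $R^*\notin\mathcal T$ by regularity. For small $\epsilon$, blocks 3 and 4 are then verifying, and
$$\omega_1,\omega_2\ge c(1-\epsilon\theta)/2\ge\epsilon G^-.$$
Every other term in Proposition 1 is at least $\epsilon$ times a line of (4). Hence $E((1-\epsilon b)R^*)\ge\epsilon G^-$ for all small $\epsilon$. Let $b\downarrow1$ and take the supremum over plans. ∎

## Appendix D: Proof of Lemma 4

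*Stopping rules seen by the receiver.* Consider any transmission of $W_1,W_2$ that ends at a stopping time of the outputs with finite mean $\ell_0$. Let $O$ be its output string. Run $k$ independent copies in succession, and truncate or pad to length $\lceil k\ell_0\rceil$. This is a strategy. By the law of large numbers in $L^1$, the truncated part has expected length $o(k)$, and therefore entropy $o(k)$. Letting $k\to\infty$ gives
$$\lambda_1I(W_1;O|W_2)+\lambda_2I(W_2;O|W_1)+\lambda_3I(W;O)\le C_\lambda\ell_0.\tag{10}$$

*Announcing $\sigma$.* Let $\ell=\lceil\sqrt N\rceil$ and $r=\lceil\log^2N\rceil$. Run the given code, and pause at the code times $t=0,\ell,2\ell,\dots$. User 2 knows $1\{\tau_1\le t\}$, and user 1 knows $1\{\tau_2\le t\}$. In each pause they send these bits in turn by repetition codes of length $r$. Each bit has error probability $e^{-\Omega(r)}$. Stop when the decoded bits and $Y^t$ indicate that $\sigma\le t$, and in any case at code time $T$.

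At most $\sigma/\ell+1$ pauses precede $\sigma$. Each later pause ends the transmission with probability at least $1/2$. Thus
$$\ell_0\le(\mathbb E[\sigma]/\ell+3)(\ell+2r)=\mathbb E[\sigma]+o(N).$$
The probability $p$ of stopping before $\sigma$ is $o(1)$. The pair $(O,\sigma)$ determines whether this happened, and determines $Y^\sigma$ if it did not. Therefore
$$H(W|O)\le H(\sigma)+p\log M_1M_2+H(W|Y^\sigma)=H(W|Y^\sigma)+o(N).$$
The same holds conditionally on $W_1$ or on $W_2$. Substituting in (10) proves the lemma. ∎

## Appendix E: Proof of Theorem 4

*Converse.* Let $0<e<E(R)$, and take a code sequence whose exponent exceeds $e$. By Lemma 3, for large $N$,
$$\mathbb E[T-\bar\tau]\ge Ne/d,\qquad\mathbb E[T-\tau_3]\ge Ne/D_u.$$
If $\mathbb E[T-\tau_3]\ge Ne/d$, put $\sigma=\tau_3$. Otherwise put $\sigma=\tau_3\wedge(\bar\tau\vee u)$, with the integer $u$ chosen so that $|\mathbb E[T-\sigma]-Ne/d|\le1$. Such a $u$ exists because this expectation decreases from $\mathbb E[T-\bar\tau]$ to $\mathbb E[T-\tau_3]$ in steps of at most one.

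In both cases $\sigma\ge\bar\tau$, Lemma 4 applies to $\sigma$, and
$$\mathbb E[\sigma]\le N(1-e/d)+1,\qquad\mathbb E[\tau_3-\sigma]\le Ne\delta+1.$$
By (5), Lemma 4, and Lemma 5 on $(\sigma,\tau_3]$,
$$\sum_i\lambda_iR_i\le C_\lambda(1-e/d)+\lambda_3e\delta C_{\rm co}$$
for every $\lambda\ge0$. This says that $e\le E^*(R)$.

*Achievability.* Let $R^*\notin\mathcal T$ be a boundary point, and take $\gamma,c$ from Lemma 2. Choose $e_0\in(0,d)$ so that
$$e_0\delta C_{\rm co}<\gamma(1-e_0/d),\qquad de_0\delta\le c(1-e_0/d).$$
By Theorem 2, there is a neighborhood of $R^*$ in $\mathcal C$ on which $R_i>R_i^*-\gamma$ and $E(R)<e_0$. For such $R$ let $e=\min\{E^*(R),e_0\}$.

Use $m$ equal data blocks and $m$ cooperative delivery blocks, with
$$a_j=\frac{1-e/d}m,\qquad r_{ij}=\frac{R_i}m,\qquad u_j=\frac{e\delta}m,\qquad k_j=u_jC_{\rm co}.$$
The delivery blocks use a distribution attaining $C_{\rm co}$. Condition (2) follows from (8), and all data blocks are verifying. Let Stage 4 have length $e/D_u$ and use the pair $(x,z)$ in the definition of a uniform MAC.

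The total length is 1. We have $f_3=e$, $f_1=f_2=de/D_u$ and $g_{ij}=de\delta/m\le ca_j$. Therefore, for every $j$,
$$f_i+\omega_j+\sum_{l<j}g_{il}\ge\frac{de}{D_u}+\frac{m-2}m\,de\delta.$$
The right side tends to $e$ as $m\to\infty$, so Proposition 1 gives $E(R)\ge e$. Since $E(R)<e_0$, it follows that $e=E^*(R)$. ∎
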